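\documentclass[11pt,fleqn]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pen}{\operatorname{pen}}
\begin{document}

\title{Undoing spectral leakage: adaptive estimation of spectral densities via
the fine scales of the periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the spectral density of a stationary Gaussian
process from its raw periodogram alone, when the spectrum has a very large
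dynamic range. Once this range exceeds the sample size $n$, the weak part of
the spectrum is buried under leakage, and the usual remedies require the
original data. We show that leakage can be undone afterwards. The hidden
spectrum survives in the fine-scale oscillations of the periodogram, and an
explicit positive estimator recovers it. Combined with wavelet thresholding,
this estimator attains the minimax Kullback-Leibler rate adaptively over Besov
classes, for every dynamic range $e^{\gamma n}$ with $\gamma$ below an explicit
constant $\Gamma$. The constant is sharp: for $\gamma>\Gamma$ no estimator is
consistent, even if it uses the whole sample. We also prove that, under strong
leakage, the minimax rate requires a positive fraction of all the coefficients
of the periodogram.
\end{abstract}

\section{Introduction}

Spectra met in geophysics, acoustics or radar often vary over many orders of
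magnitude. The periodogram of $n$ observations then transfers a fraction of
order $1/n$ of the total power to frequencies far from where this power lies.
This phenomenon is called leakage. It hides the parts of the spectrum that are
weaker than the transferred power, and smoothing does not remove it. The
standard advice is to prevent it before the periodogram is formed, by tapering
or prewhitening the data, see Brillinger \cite{Br}, Thomson \cite{Th} and
Percival and Walden \cite{PW}. The purpose of this work is to decide whether
leakage destroys the information on the weak part of the spectrum or only
conceals it.

Many adaptive estimators are functions of the raw periodogram. Examples are the
model selection estimator of Comte \cite{Co}, the aggregate of Butucea, Delmas,
Dutfoy and Fischer \cite{BDDF}, and the positive estimator of Bigot, Biscay
Lirio, Loubes and Mu\~{n}iz Alvarez \cite{BBLM}, which is our starting point. In
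\cite{BBLM} the wavelet coefficients of the periodogram are thresholded at a
level governed by $\Vert f\Vert_{\infty}$, and those at resolutions beyond
$n/\log n$ are discarded as noise. The logarithm of the spectral density $f$ is
assumed to lie in a fixed Besov ball, so that the dynamic range
$\sup f/\inf f$ stays bounded. The same restriction appears in the asymptotic
equivalence theory of Golubev, Nussbaum and Zhou \cite{GNZ}.

Large dynamic ranges have been treated by Dahlhaus \cite{Da} with data tapers,
and by Karnik, Romberg and Davenport \cite{KRD} with multiple tapers. Subba Rao
and Yang \cite{SY} correct the Fourier transform by predicting the series
outside the sample. All these methods use the observations themselves. The
debiased Whittle likelihood of Sykulski, Olhede, Guillaumin, Lilly and Early
\cite{Sy} can be computed from the periodogram, but it accounts for the expected
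leakage. The realized leakage is a smooth random function, which does not
average out over frequencies.

In this paper we prove that leakage is reversible. If a data taper suppresses
leakage with a polynomial margin, then the same taper, applied to the sample
autocovariances, yields an estimator with the usual orders of bias and variance
(Theorem \ref{th:main}). Nothing else is assumed on the spectrum away from the
frequencies of interest. We deduce minimax rates over H\"{o}lder classes whose
dynamic range is almost exponential in $n$ (Theorem \ref{th:holder}). We then
find the exact exponential dynamic range up to which a frequency band can be
estimated, and show that it is the same for the raw periodogram as for the whole
sample (Theorem \ref{th:sharp}). Finally, the fine scales cannot be dispensed
with: under strong leakage, $L$ linear functionals of the periodogram give no
better rate than $L$ observations (Theorem \ref{th:coef}). To our knowledge,
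neither the recovery of the hidden spectrum from the periodogram nor the
critical dynamic range had been established before.

Several ingredients have antecedents. Leakage acts here as the reference wave in
Gabor's holography \cite{Ga}, except that it is unknown. Its description by
smooth boundary terms is familiar in system identification \cite{PSV}. Weak
noise is amplified by a strong coherent field in the pinned speckles of optics
\cite{AS}, and separating the two by a pair of moments is the classical way to
estimate a Rice factor \cite{GME}. The Fourier transform of windowed high-lag
autocovariances is used in speech recognition by Shannon and Paliwal \cite{SP};
as shown below, it is itself contaminated by leakage. The critical constant is
obtained by standard tools of weighted potential theory \cite{ST}, which Shen
and Strang \cite{SS} applied to filter design. The thresholding rule is that of
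Birg\'{e} and Massart \cite{BM}.

Section 2 describes the model and the estimator, and states the general result.
Section 3 gives the rates of convergence and the lower bounds. All proofs are in
the Appendix. The letters $C$ and $c$ stand for positive constants, independent
of $n$, whose values may change at each occurrence.

\section{Statistical framework}

\subsection{The model}

Frequencies belong to $\R/\mathbb{Z}$, identified with $[0,1]$. For a frequency
$\omega$, $|\omega|$ is its distance to $\mathbb{Z}$. We write
$e(t)=e^{2\pi it}$.

\begin{assump}
\label{a1} The sequence $(X_{t})_{t\in\mathbb{Z}}$ is real, centered, stationary
and Gaussian, with spectral measure $\mu$, that is
$\E X_{t}X_{t+h}=\int e(hx)\,d\mu(x)$.
\end{assump}

The Fourier transform, the raw periodogram and the sample autocovariances are
\[
d_{X}(\omega)=\frac{1}{\sqrt{n}}\sum_{t=1}^{n}X_{t}e(-t\omega),\qquad
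I_{n}=|d_{X}|^{2},\qquad c_{h}=\frac{1}{n}\sum_{t=1}^{n-h}X_{t}X_{t+h}.
\]
Since $c_{h}=\int I_{n}(x)e(hx)\,dx$, knowing the function $I_{n}$ amounts to
knowing $c_{0},\ldots,c_{n-1}$. Our estimators use nothing else.

A \emph{taper} is a vector $w=(w_{1},\ldots,w_{n-1})\in\mathbb{C}^{n-1}$ of unit
Euclidean norm. Its transfer function and its center are
\[
W(u)=\sum_{h=1}^{n-1}w_{h}e(hu),\qquad\tau=\sum_{h=1}^{n-1}\frac{h}{n}|w_{h}|^{2}.
\]
Fix $0<\varepsilon<1/4$ and constants $(C_{r})_{r\geq1}$.

\begin{assump}
\label{a2} Each taper satisfies $\tau\leq1/2-\varepsilon$ and, for all $u$ and
all integers $r\geq1$,
\[
|W(u)|+n^{-1}|W^{\prime}(u)|\leq C_{r}\sqrt{n}\,(1+n|u|)^{-r}.
\]
\end{assump}

For an example, let $v\neq0$ be a real function supported in $[0,1]$ and
symmetric about $1/2$, whose Fourier transform is $O(\exp(-|t|^{\alpha}))$ for
every $\alpha<1$. Such functions exist, see Ingham \cite{In}. For fixed
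$0<\eta<1$, the \emph{basic taper} of length $h_{0}=\lfloor\eta n\rfloor$ is
$w_{h}\propto v(h/h_{0})$. By the Poisson summation formula it satisfies
Assumption \ref{a2} for $\varepsilon\leq(1-\eta)/2$, and
\begin{equation}
|W(u)|\leq C(\alpha)\sqrt{n}\exp\left(-(n|u|)^{\alpha}\right)\quad
\text{for every }0<\alpha<1. \label{ingham}
\end{equation}

\subsection{Estimation from the fine scales of the periodogram}

Let $Q_{1},\ldots,Q_{N}$ be disjoint intervals of length $\delta=m/n$, with
centers $\omega_{i}$. Let $Q_{i}^{\prime}$ be the interval of length $3\delta$
centered at $\omega_{i}$. Fix a smooth probability density $K$ supported in
$[-1/2,1/2]$ and put $K_{i}(\omega)=\delta^{-1}K((\omega-\omega_{i})/\delta)$.
To each cell $Q_{i}$ we attach a taper $w^{(i)}$, with transfer function $W_{i}$
and center $\tau_{i}$. Define
\begin{equation}
U_{i}(\omega)=\sqrt{n}\sum_{h=1}^{n-1}w_{h}^{(i)}c_{h}e(-h\omega)
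=\sqrt{n}\int W_{i}(x-\omega)I_{n}(x)\,dx. \label{U}
\end{equation}
The function $W_{i}$ has integral zero and width $1/n$. Thus $U_{i}(\omega)$ is
a wavelet coefficient of the periodogram at the finest scale. Let
\[
\widehat{S}_{i}=\int K_{i}I_{n},\qquad\widehat{V}_{i}=\int K_{i}|U_{i}|^{2}.
\]
Our estimator of $f(\omega_{i})$ is
\begin{equation}
\widehat{f}_{i}=\frac{2\widehat{V}_{i}}{\widehat{S}_{i}
+\sqrt{(\widehat{S}_{i}^{2}-4\tau_{i}\widehat{V}_{i})_{+}}}. \label{est}
\end{equation}
It is almost surely positive as soon as $\mu$ has an absolutely continuous part.

The formula is motivated as follows. If $\ell$ is the realized leakage near
$\omega_{i}$, we shall see that
\[
\widehat{S}_{i}\approx f+\ell,\qquad
\widehat{V}_{i}\approx(1-\tau_{i})f^{2}+f\ell.
\]
The second relation contains no term in $\ell^{2}$. Leakage is added to the
coarse scales of the periodogram, but it only multiplies the signal at the fine
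scales. Eliminating $\ell$ gives (\ref{est}).

\begin{assump}
\label{a3} One has $n^{\varepsilon}\leq m\leq n^{1-\varepsilon}$, and there are
a symmetric Borel set $J$ and numbers $\sigma>0$, $M_{1}\geq1$ such that:

(i) on $J$, $\mu$ has a density $f$ with $M_{1}^{-1}\leq f/\sigma^{2}\leq M_{1}$;

(ii) each $\omega_{i}$ is at distance at least $n^{\varepsilon}\delta$ from
$J^{c}$, and
\[
\beta_{i}:=\sup_{Q_{i}^{\prime}}|\log f-\log f(\omega_{i})|\leq n^{-\varepsilon};
\]

(iii) for all $i$ and all $\omega\in Q_{i}^{\prime}$,
\[
\int_{J^{c}}|W_{i}(x-\omega)|^{2}\,d\mu(x)\leq n^{-24}\sigma^{2}.
\]
\end{assump}

The integral in (iii) is the classical leakage bias of the tapered periodogram
$|\sum_{t}w_{t}^{(i)}X_{t}e(-t\omega)|^{2}$. So (iii) says that the taper would
have worked on the data, with a polynomial margin that we have not tried to
optimize. On $J^{c}$ the measure $\mu$ may have poles, atoms or a singular part,
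and there is no other condition on its mass.

Write $X=Y+Z$, where $Y$ and $Z$ are the independent stationary Gaussian
processes whose spectral measures are the restrictions of $\mu$ to $J$ and to
$J^{c}$. Write also $(Y_{1},\ldots,Y_{n})^{T}=\Sigma^{1/2}\xi$, with $\xi$
standard Gaussian in $\R^{n}$. The next theorem reduces the problem to a
regression on $\log f$ in which leakage no longer appears.

\begin{theorem}
\label{th:main} Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold
and that $n\geq n_{0}$. For every realization of $Z$ outside an event of
probability at most $Cn^{-3}$, there is a map $\zeta:\R^{n}\rightarrow\R^{N}$,
with Euclidean Lipschitz constant at most $Cm^{-1/2}$ and with $\E\zeta(\xi)=0$,
such that
\[
\left|\log\widehat{f}_{i}-\log f(\omega_{i})-\zeta_{i}(\xi)\right|
\leq C\left(\beta_{i}+\frac{1}{m}\right)\quad\text{for all }i=1,\ldots,N
\]
with conditional probability at least $1-n^{-3}$. The constants $C$ and $n_{0}$
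depend only on $\varepsilon$, $M_{1}$, $K$ and $(C_{r})$.
\end{theorem}

In particular $\log\widehat{f}_{i}$ has error
$\mathcal{O}_{p}(\beta_{i}+m^{-1/2})$, like the logarithm of an average of $m$
periodogram ordinates free of leakage. In contrast, the proof shows that the
smoothed periodogram satisfies $\widehat{S}_{i}/f(\omega_{i})\rightarrow\infty$
in probability as soon as $\mu(J^{c})/(n\sigma^{2})\rightarrow\infty$.

\section{Rates of convergence}

\subsection{Estimation over classes of growing radius}

For $0<s\leq1$, let $H^{s}(M)$ be the set of even positive functions $f$ such
that $|\log f(x)-\log f(y)|\leq M|x-y|^{s}$ for all $x,y$. Its elements have
dynamic range up to $e^{cM}$, so leakage appears when $M$ is a large multiple
of $\log n$. We use the loss
\[
D(f;\widehat{f})=\int_{0}^{1}\left(\frac{f}{\widehat{f}}-1
-\log\frac{f}{\widehat{f}}\right)d\omega,
\]
which is twice the Kullback-Leibler divergence rate between the two Gaussian
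processes. Split $[0,1]$ into $N=\lceil(M^{2}n)^{1/(2s+1)}\rceil$ equal cells,
use the basic taper of length $\lfloor n/2\rfloor$ in each of them, and let
$\widehat{f}=\widehat{f}_{i}$ on $Q_{i}$.

\begin{theorem}
\label{th:holder} Let $0<\eta<s\leq1$ and $1\leq M=M_{n}\leq n^{s-\eta}$. Under
Assumption \ref{a1}, uniformly over spectral densities $f\in H^{s}(M)$,
\[
D(f;\widehat{f})=\mathcal{O}_{p}\left(M^{\frac{2}{2s+1}}n^{-\frac{2s}{2s+1}}\right).
\]
No estimator based on $X_{1},\ldots,X_{n}$ has a faster rate over $H^{s}(M)$.
\end{theorem}

For $s=1$ this covers dynamic ranges up to $\exp(cn^{1-\eta})$, without any
knowledge of the location of the peaks.

\subsection{Adaptive estimation}

\subsubsection{The critical dynamic range}

As in \cite{BBLM}, let $F_{p,q}^{s}(M)$ be the set of functions $f=e^{g}$ such
that the periodic Besov norm $\Vert g\Vert_{s,p,q}$ is at most $M$. We work in
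the range $1\leq p\leq2$, $1\leq q\leq\infty$, $s>1/2+1/p$ of the adaptive
results of that paper. Let $M_{1}$ be a known constant such that
$M_{1}^{-1}\leq f\leq M_{1}$ on this class.

Fix $0<a<b<1/2$. Let $\mathcal{M}(\kappa)$ be the set of spectral measures $\mu$
that coincide on $(a,1-a)$ with $f\,d\omega$ for some even
$f\in F_{p,q}^{s}(M)$, and that are arbitrary on $[-a,a]$, subject to
$\mu([-a,a])\leq\kappa$. We estimate $f$ on the band $[b,1-b]$, with the
Kullback-Leibler discrepancy of \cite{BBLM}:
\[
\Delta(f;\widehat{f})=\int_{b}^{1-b}\left(f\log\frac{f}{\widehat{f}}
-f+\widehat{f}\right)d\omega.
\]
The critical exponent is
\begin{equation}
\Gamma(a,b)=2\pi\int_{a}^{b}\sqrt{\frac{\cos2\pi\omega-\cos2\pi b}
{\cos2\pi a-\cos2\pi\omega}}\;d\omega. \label{Gamma}
\end{equation}
It is continuous in $(a,b)$, and $\Gamma(a,b)\sim\pi^{2}(b-a)$ as
$b\downarrow a$.

\begin{proposition}
\label{prop:taper} Let $0\leq\gamma<\Gamma(a,b)$. There are
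$b^{\prime}\in(a,b)$ and $c>0$ with the following property. For large $n$ and
each $\omega_{0}\in[b^{\prime},1-b^{\prime}]$, there is a taper that satisfies
Assumption \ref{a2}, with constants independent of $n$ and $\omega_{0}$, and
\[
|W(x-\omega)|^{2}\leq e^{-(\gamma+c)n}\quad\text{whenever }|x|\leq a
\text{ and }|\omega-\omega_{0}|\leq c.
\]
\end{proposition}

Split $[b^{\prime},1-b^{\prime}]$ into $N=\lceil\sqrt{n}\rceil$ equal cells and
compute (\ref{est}) with these tapers. Let $\chi$ be a smooth function with
values in $[0,1]$, equal to one on $[b,1-b]$ and supported in
$[b^{\prime},1-b^{\prime}]$. Put
$\widetilde{g}=\chi\sum_{i}(\log\widehat{f}_{i})\mathbf{1}_{Q_{i}}$. Let
$\{1\}\cup\{\psi_{j,k}:j\geq0,\ 0\leq k<2^{j}\}$ be an orthonormal periodic
wavelet basis of regularity larger than $s$, and let
$y_{j,k}=\langle\widetilde{g},\psi_{j,k}\rangle$. At each level with
$2^{j}\leq\sqrt{n}$, choose the set of indices $\widehat{A}_{j}$ that minimizes
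\[
\sum_{k\notin A}y_{j,k}^{2}+\frac{\lambda}{n}\pen_{j}(\#A),\qquad
\pen_{j}(l)=l\left(1+\log\frac{2^{j}}{l}\right),\quad\pen_{j}(0)=0.
\]
This is hard thresholding with a data-driven threshold. Take the function
$\int\widetilde{g}+\sum_{j}\sum_{k\in\widehat{A}_{j}}y_{j,k}\psi_{j,k}$, truncate
it to $[-\log M_{1},\log M_{1}]$, and call $\widehat{g}$ the even part of the
result. The final estimator is $\widehat{f}^{HT}=\exp(\widehat{g})$. It is even
and strictly positive, and it does not depend on $s$, $p$ or $q$.

\begin{theorem}
\label{th:sharp} Suppose that Assumption \ref{a1} holds.

(i) Let $0\leq\gamma<\Gamma(a,b)$. For every fixed
$\lambda\geq\lambda_{0}(a,b,\gamma,M_{1},K)$ there is $C$ such that
\[
\lim_{n\rightarrow\infty}\ \sup_{\mu\in\mathcal{M}(e^{\gamma n})}
\PP\left(\Delta(f;\widehat{f}^{HT})>Cn^{-\frac{2s}{2s+1}}\right)=0.
\]
No estimator based on $X_{1},\ldots,X_{n}$ has a faster rate, even for
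$\gamma=0$.

(ii) Let $\gamma>\Gamma(a,b)$. There is $c>0$ such that
\[
\liminf_{n\rightarrow\infty}\ \inf_{\widehat{f}}\ \sup_{\mu\in\mathcal{M}
(e^{\gamma n})}\PP\left(\Delta(f;\widehat{f})\geq c\right)\geq\frac{1}{2},
\]
where the infimum is over all estimators based on $X_{1},\ldots,X_{n}$.
\end{theorem}

Thus, apart from the boundary case $\gamma=\Gamma(a,b)$, which we do not treat,
there are only two possibilities. Either the raw periodogram gives the same rate
as in the absence of leakage, or the band cannot be estimated at all. The result
concerns rates and the critical exponent; we make no claim on the constant in
the risk. The optimality of the rate for $\gamma=0$, which corresponds to a
conjecture in \cite{BBLM}, needs only a standard argument.

\subsubsection{The fine scales are necessary}

Without leakage and for $p=2$, the first $n^{1/(2s+1)}$ wavelet coefficients of
the periodogram are enough to reach the optimal rate \cite{BBLM}. Under strong
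leakage this fails, however the coefficients are processed.

\begin{theorem}
\label{th:coef} Suppose that Assumption \ref{a1} holds. There is $c>0$ such
that the following is true for all large $n$, all $1\leq L\leq n$ and all
$\kappa\geq n^{19}$. If $\widehat{f}$ is any function of $L$ real linear
functionals of $I_{n}$ chosen in advance, then
\[
\sup_{\mu\in\mathcal{M}(\kappa)}\PP\left(\Delta(f;\widehat{f})\geq
cL^{-\frac{2s}{2s+1}}\right)\geq c.
\]
\end{theorem}

This applies to lag-window estimators with $L$ lags, to Yule-Walker fits of
order less than $L$, and to any wavelet method that stops at resolution
$2^{j_{1}}=L$. None of them is rate optimal if $L=o(n)$.

\section{Appendix}

Throughout the proofs $n$ is sufficiently large. We use the Gaussian
Poincar\'{e} and concentration inequalities \cite{BLM}: if
$F:\R^{n}\rightarrow\R$ has Lipschitz constant $\Lambda$, then
\begin{equation}
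\operatorname{Var}F(\xi)\leq\Lambda^{2},\qquad
\PP\left(F(\xi)>\E F(\xi)+\Lambda\sqrt{2t}\right)\leq e^{-t}\quad(t>0).
\label{conc}
\end{equation}
We also use the Markov brothers' inequality: a polynomial $P$ of degree at most
$n$ satisfies $\sup_{I}|P^{\prime}|\leq2n^{2}|I|^{-1}\sup_{I}|P|$ on any
interval $I$.

\subsection{Technical results for the statistics $\widehat{S}_{i}$ and
$\widehat{V}_{i}$}

In this subsection Assumptions \ref{a1}, \ref{a2} and \ref{a3} are in force.
Since (\ref{est}) is scale equivariant, we take $\sigma=1$. We drop the index
$i$ from $w$, $W$, $\tau$ and $U$, and we put
\[
f_{i}=f(\omega_{i}),\qquad f_{Y}=f\mathbf{1}_{J},\qquad\kappa_{0}=\mu(J^{c}),
\qquad\varphi(u)=(1+n|u|)^{-1}.
\]
Because $m\geq n^{\varepsilon}$, Assumption \ref{a2} gives, for every fixed $r$,
\begin{equation}
|W(u)|\leq C(r)\,n^{-r}\varphi(u)^{2}\quad\text{if }|u|\geq\delta/2. \label{tail}
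\end{equation}
Inserting $I_{n}=|d_{Y}|^{2}+2\re(d_{Y}\overline{d_{Z}})+|d_{Z}|^{2}$ in
(\ref{U}) gives a decomposition $U=U_{YY}+U_{YZ}+U_{ZZ}$.

The statistic $\sqrt{n}\,U(\omega)$ is the quadratic form
$\sum_{h}\sum_{t=1}^{n-h}w_{h}e(-h\omega)X_{t+h}X_{t}$. Its kernel in the
frequency domain is obtained by summing a geometric series in $t$:
\begin{align}
\Theta_{\omega}(x,y) & :=\sum_{h}\sum_{t=1}^{n-h}w_{h}e(-h\omega)\,
e\left((t+h)x-ty\right)\nonumber\\
& \phantom{:}=\frac{W(x-\omega)-e(n(x-y))\,W(y-\omega)}{e(y-x)-1}. \label{kernel}
\end{align}
This identity is the key to the method. It shows that two frequencies which are
both rejected by the taper do not interact. In particular,
\begin{equation}
|\Theta_{\omega}(x,y)|\leq
\begin{cases}
Cn\varphi(x-y)\left(|W(x-\omega)|+|W(y-\omega)|\right), & |x-y|\geq1/n,\\[2pt]
C\sup_{|u-(x-\omega)|\leq1/n}\left(|W^{\prime}(u)|+n|W(u)|\right), & |x-y|<1/n.
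\end{cases}
\label{k1}
\end{equation}
Since $\varphi(u)\varphi(u^{\prime})\leq\varphi(u\pm u^{\prime})$, Assumption
\ref{a2} with $r=2$ then yields
\begin{equation}
|\Theta_{\omega}(x,y)|\leq Cn^{3/2}\varphi(x-\omega)\varphi(y-\omega). \label{k2}
\end{equation}
If $U$ is computed from a real centered stationary Gaussian process with
spectral measure $\nu$, Isserlis' formula gives
\begin{align}
\sqrt{n}\,\E U(\omega) & =\int\Theta_{\omega}(x,x)\,d\nu(x),\label{iss1}\\
n\operatorname{Var}U(\omega) & =\iint\left(|\Theta_{\omega}(x,y)|^{2}
+\Theta_{\omega}(x,y)\overline{\Theta_{\omega}(-y,-x)}\right)d\nu(x)\,d\nu(y).
\label{iss2}
\end{align}

Let $Z_{t}=\int_{J^{c}}e(tx)\,d\mathcal{Z}(x)$ be the spectral representation of
$Z$. For $\omega\in Q_{i}^{\prime}$, another geometric sum gives
\begin{equation}
d_{Z}(\omega)=A_{0}(\omega)-e(-n\omega)A_{1}(\omega),\qquad
A_{l}(\omega)=\frac{1}{\sqrt{n}}\int_{J^{c}}\frac{e(lnx)}{e(\omega-x)-1}\,
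d\mathcal{Z}(x). \label{edge}
\end{equation}
The processes $A_{0}$ and $A_{1}$ are infinitely differentiable in mean square
on $Q_{i}^{\prime}$, and we take smooth versions. The realized leakage and the
total local power are
\[
\ell_{i}=\int K_{i}\left(|A_{0}|^{2}+|A_{1}|^{2}\right),\qquad
S_{i}=f_{i}+\ell_{i}.
\]

\begin{lemma}
\label{lem:Z} With probability at least $1-Cn^{-3}$, for all $i$,
\begin{align}
& \sup_{Q_{i}^{\prime}}\left(|A_{0}|+|A_{1}|+\delta|A_{0}^{\prime}|
+\delta|A_{1}^{\prime}|\right)\leq C\sqrt{\ell_{i}},\label{z1}\\
& \sup_{[0,1]}|d_{Z}|\leq Cn^{7}\sqrt{\ell_{i}},\label{z2}\\
& \int K_{i}|U_{ZZ}|^{2}\leq Cn^{-4}\ell_{i}. \label{z3}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\kappa_{0}>0$. As $N\leq n$, it is enough to treat one cell with
failure probability $Cn^{-4}$. Let
\[
v_{i}=\E|A_{0}(\omega_{i})|^{2}=\frac{1}{n}\int_{J^{c}}\frac{d\mu(x)}
{|e(\omega_{i}-x)-1|^{2}}\geq\frac{\kappa_{0}}{4n}.
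\]
The real or the imaginary part of $A_{0}(\omega_{i})$ is Gaussian with variance
at least $v_{i}/2$. Hence, with probability at least $1-Cn^{-4}$,
\begin{equation}
|A_{0}(\omega_{i})|^{2}\geq n^{-8}v_{i}. \label{small}
\end{equation}

Let $F=(A_{0},A_{1})$ and denote the left side of (\ref{z1}) by
$\Vert F\Vert_{\ast}$. Fix an integer $k\geq7/\varepsilon$ and let $F_{k}$ be
the Taylor polynomial of $F$ of degree $k-1$ at $\omega_{i}$. For
$\omega\in Q_{i}^{\prime}$ and $x\in J^{c}$ one has
$|\omega-x|\geq|\omega_{i}-x|/2\geq n^{\varepsilon}\delta/2$. Differentiating
(\ref{edge}), we get
$\E|F^{(k)}(\omega)|^{2}\leq C(n^{\varepsilon}\delta)^{-2k}v_{i}$. By Taylor's
formula,
\[
\E\Vert F-F_{k}\Vert_{\ast}^{2}\leq C\,\E\left(\delta^{k-1}
\int_{Q_{i}^{\prime}}|F^{(k)}|\right)^{2}\leq Cn^{-14}v_{i}.
\]
So $\Vert F-F_{k}\Vert_{\ast}^{2}\leq n^{-10}v_{i}$ with probability at least
$1-Cn^{-4}$. With (\ref{small}), this gives
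$\Vert F-F_{k}\Vert_{\ast}\leq n^{-1}\Vert F\Vert_{\ast}$. After rescaling the
cell to unit length, the equivalence of norms on polynomials of degree less than
$k$ shows that
\[
\Vert F_{k}\Vert_{\ast}\leq C\left(\int K_{i}|F_{k}|^{2}\right)^{1/2}
\leq C\sqrt{\ell_{i}}+Cn^{-1}\Vert F\Vert_{\ast}.
\]
This proves (\ref{z1}). Combining (\ref{z1}) and (\ref{small}) we obtain
\begin{equation}
\kappa_{0}\leq4nv_{i}\leq Cn^{9}\ell_{i}. \label{kl}
\end{equation}
Next, $\sup|d_{Z}|^{2}\leq\sum_{t=1}^{n}Z_{t}^{2}\leq n^{5}\kappa_{0}$ with
probability at least $1-n^{-4}$, and (\ref{z2}) follows.

It remains to prove (\ref{z3}). Let $I$ be an interval of length $2/n$ with
center $u_{0}$. In the variable $t=\tan\pi(u-u_{0})$, the function
$(1-it)^{n}W(u)$ is a polynomial of degree at most $n$, and
$1\leq|1-it|^{n}\leq C$ on $I$. The Markov brothers' inequality gives
$\sup_{I}|W^{\prime}|\leq Cn^{3}\sup_{I}|W|$. Therefore
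$|W|\geq\frac{1}{2}\sup_{I}|W|$ on a subinterval of length $cn^{-3}$, and
$\sup_{I}|W|^{2}\leq Cn^{3}\int_{I}|W|^{2}$. Put
$W^{\ast}(u)=\sup_{|u^{\prime}-u|\leq1/n}|W(u^{\prime})|$. For
$\omega\in Q_{i}$, (\ref{k1}) and Assumption \ref{a3}(iii) now give
\[
|\Theta_{\omega}(x,y)|\leq Cn^{3}\left(W^{\ast}(x-\omega)+W^{\ast}(y-\omega)\right),
\qquad\int_{J^{c}}W^{\ast}(x-\omega)^{2}d\mu(x)\leq Cn^{-22}.
\]
By (\ref{iss1}), (\ref{iss2}) and the Cauchy-Schwarz inequality,
$\E|U_{ZZ}(\omega)|^{2}\leq Cn^{-17}\kappa_{0}$. Hence
$\int K_{i}|U_{ZZ}|^{2}\leq n^{-13}\kappa_{0}$ with probability at least
$1-Cn^{-4}$, and we conclude by (\ref{kl}).
\end{proof}

\medskip
From now on we fix a realization of $Z$ that satisfies
(\ref{z1})--(\ref{z3}), and $\E$ is the expectation with respect to $Y$. Put
\[
U^{0}=U_{YY}+U_{YZ},\qquad V_{i}^{0}=\int K_{i}|U^{0}|^{2},\qquad
r_{i}=\beta_{i}+1/m.
\]
Note that $|f_{Y}-f_{i}|\leq C\beta_{i}$ on $Q_{i}^{\prime}$, that
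$f_{Y}\leq M_{1}$ everywhere, and that $S_{i}\geq M_{1}^{-1}$.

\begin{lemma}
\label{lem:mean} For all $i$,
\[
\E\widehat{S}_{i}=S_{i}+O(r_{i}S_{i}),\qquad
\E V_{i}^{0}=f_{i}(S_{i}-\tau f_{i})+O(r_{i}S_{i}).
\]
\end{lemma}

\begin{proof}
\textbf{The smoothed periodogram.} The function $\E|d_{Y}|^{2}$ is the
convolution of $f_{Y}$ with the Fej\'{e}r kernel, whose mass outside
$[-\delta/2,\delta/2]$ is $O(1/m)$. So it is bounded by $M_{1}$, and
\begin{equation}
\E|d_{Y}(x)|^{2}=f_{i}+O(r_{i})\quad\text{if }|x-\omega_{i}|\leq\delta.
\label{fejer}
\end{equation}
By (\ref{edge}), an integration by parts and (\ref{z1}),
\[
\int K_{i}|d_{Z}|^{2}=\ell_{i}-2\re\int K_{i}A_{0}\overline{A_{1}}\,
e(n\omega)\,d\omega=\ell_{i}+O(\ell_{i}/m).
\]
The cross term in $\widehat{S}_{i}$ has mean zero, which proves the first claim.

For the second claim, $U_{YY}$ is quadratic in $Y$ and $U_{YZ}$ is linear, so
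$\E|U^{0}|^{2}=\E|U_{YY}|^{2}+\E|U_{YZ}|^{2}$. Let $\omega\in Q_{i}$.

\textbf{The quadratic term.} Since $\int W=0$ and $\sqrt{n}\int|W|\leq C$,
(\ref{tail}) and (\ref{fejer}) give $\E U_{YY}(\omega)=O(r_{i})$. We compute the
variance by (\ref{iss2}) with $d\nu=f_{Y}dx$. By Parseval's identity,
\[
\frac{1}{n}\iint|\Theta_{\omega}|^{2}\,dx\,dy=\frac{1}{n}\sum_{h}(n-h)|w_{h}|^{2}
=1-\tau.
\]
By (\ref{k2}), the part of this integral outside
$Q_{i}^{\prime}\times Q_{i}^{\prime}$ is at most
$Cn^{2}\int\varphi^{2}\int_{|u|>\delta}\varphi^{2}\leq C/m$. The first term of
(\ref{iss2}) thus contributes $(1-\tau)f_{i}^{2}+O(r_{i})$ to the variance. By
(\ref{k2}) again, the second one contributes at most
$Cn^{2}(\varphi\ast\varphi)(2\omega)^{2}$ in absolute value. Young's inequality
gives $\Vert\varphi\ast\varphi\Vert_{2}^{2}\leq\Vert\varphi\Vert_{4/3}^{4}\leq
Cn^{-3}$. As $K_{i}\leq C/\delta$, the average of this contribution against
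$K_{i}$ is $O(1/m)$. Hence
\begin{equation}
\int K_{i}\,\E|U_{YY}|^{2}=(1-\tau)f_{i}^{2}+O(r_{i}). \label{myy}
\end{equation}

\textbf{The linear term.} Write
$d_{Z}(x)=A_{0}(\omega)-e(-nx)A_{1}(\omega)+\rho_{\omega}(x)$. By (\ref{z1}),
$|\rho_{\omega}(x)|\leq C\sqrt{\ell_{i}}\,|x-\omega|/\delta$ when
$|x-\omega|\leq\delta$. By (\ref{z1}) and (\ref{z2}),
$|\rho_{\omega}|\leq Cn^{7}\sqrt{\ell_{i}}$ everywhere. By Minkowski's
inequality, Assumption \ref{a2} and (\ref{tail}), the contribution of
$\rho_{\omega}$ to $U_{YZ}(\omega)$ has root mean square at most
\[
C\sqrt{n}\int|W(x-\omega)|\,|\rho_{\omega}(x)|\,dx\leq C\sqrt{\ell_{i}}/m.
\]
The rest is computed exactly. The frequencies of $W$ lie in
$\{1,\ldots,n-1\}$, so the integrals of $W(x-\omega)$ against
$\overline{d_{Y}(x)}$ and against $d_{Y}(x)e(nx)$ vanish. What remains of
$U_{YZ}(\omega)$ is
$\overline{A_{0}(\omega)}\,T_{0}(\omega)-A_{1}(\omega)T_{1}(\omega)$, where
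\[
T_{0}(\omega)=\sum_{h}w_{h}Y_{h}e(-h\omega),\qquad
T_{1}(\omega)=\sum_{h}w_{h}Y_{n-h}e(-h\omega).
\]
These are the tapered Fourier transforms of the hidden series and of its time
reversal. Both have variance
$\int|W(x-\omega)|^{2}f_{Y}(x)\,dx=f_{i}+O(r_{i})$. Moreover,
\[
\int K_{i}\,|\E T_{0}\overline{T_{1}}|\leq\frac{C}{\delta}\iint|W(x-\omega)|\,
|W(-x-\omega)|\,dx\,d\omega=\frac{C}{\delta}\Vert W\Vert_{1}^{2}\leq\frac{C}{m}.
\]
With (\ref{z1}), we obtain
$\int K_{i}\,\E|U_{YZ}|^{2}=\ell_{i}f_{i}+O(r_{i}\ell_{i})$. Adding (\ref{myy})
completes the proof.
\end{proof}

\begin{lemma}
\label{lem:lip} Let $H_{i}(\xi)=(\widehat{S}_{i}/S_{i},V_{i}^{0}/S_{i})$. Then
$\E|H_{i}|^{2}\leq C$. There is a set $\mathcal{G}\subset\R^{n}$, with
$0\in\mathcal{G}$ and $\PP(\xi\notin\mathcal{G})\leq n\exp(-cm^{1/3})$, on which
each $H_{i}$ is bounded by $C$ and the map $H=(H_{1},\ldots,H_{N})$ has
Lipschitz constant at most $Cm^{-1/2}$.
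\end{lemma}

\begin{proof}
For $y\in\R^{n}$ define the seminorms
\[
G_{y}(\omega)=\left(n\int\varphi(x-\omega)^{2}|d_{y}(x)|^{2}dx\right)^{1/2},
\qquad\mathcal{N}_{i}(y)=\left(\frac{1}{\delta}\int_{Q_{i}}G_{y}^{6}\right)^{1/6}.
\]
One has $G_{y}\leq|y|$ and $\int G_{y}^{2}\leq2|y|^{2}/n$, whence
$\mathcal{N}_{i}(y)\leq Cm^{-1/6}|y|$. By Jensen's inequality, each moment of
$G_{Y}(\omega)$ is bounded uniformly in $\omega$, so
$\E\mathcal{N}_{i}(Y)\leq C_{0}$ for a constant $C_{0}$. Let $\mathcal{G}$ be
the set of $\xi$ such that $\mathcal{N}_{i}(\Sigma^{1/2}\xi)\leq C_{0}+1$ for
all $i$. Since $\Vert\Sigma\Vert\leq M_{1}$, the probability bound follows from
(\ref{conc}).

For $\omega\in Q_{i}$ and all $x$, Assumption \ref{a2}, (\ref{tail}), (\ref{z1})
and (\ref{z2}) give
\begin{align*}
& \sqrt{n}\,|W(x-\omega)|\leq Cn\varphi(x-\omega)^{2},\\
& \sqrt{n}\,|W(x-\omega)d_{Z}(x)|\leq C\sqrt{\ell_{i}}\,n\varphi(x-\omega)^{2}.
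\end{align*}
Let $y$ and $y^{\prime}$ be two values of $Y$. By the Cauchy-Schwarz inequality,
on $Q_{i}$,
\[
|U^{0}(y)|\leq C\sqrt{S_{i}}\,(1+G_{y})^{2},\qquad
|U^{0}(y)-U^{0}(y^{\prime})|\leq C\sqrt{S_{i}}\,(1+G_{y}+G_{y^{\prime}})\,
G_{y-y^{\prime}}.
\]
Also $\int_{Q_{i}}|d_{y}|^{2}\leq C\int_{Q_{i}}G_{y}^{2}$, because
$n\int_{Q_{i}}\varphi(x-\omega)^{2}d\omega\geq c$ for $x\in Q_{i}$, and
$|d_{Z}|\leq C\sqrt{S_{i}}$ on $Q_{i}$. The bounds on $H_{i}$ follow. If $y$ and
$y^{\prime}$ come from points $\xi,\xi^{\prime}$ of $\mathcal{G}$, then
\begin{align*}
\frac{|V_{i}^{0}(y)-V_{i}^{0}(y^{\prime})|}{S_{i}} & \leq\frac{C}{\delta}
\int_{Q_{i}}(1+G_{y}+G_{y^{\prime}})^{3}G_{y-y^{\prime}},\\
\frac{|\widehat{S}_{i}(y)-\widehat{S}_{i}(y^{\prime})|}{S_{i}} & \leq
\frac{C}{\delta}\int_{Q_{i}}(1+|d_{y}|+|d_{y^{\prime}}|)\,|d_{y-y^{\prime}}|.
\end{align*}
By the Cauchy-Schwarz inequality and the definition of $\mathcal{G}$, both right
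sides are at most $C(\delta^{-1}\int_{Q_{i}}G_{y-y^{\prime}}^{2})^{1/2}$. The
cells are disjoint, so
\[
|H(\xi)-H(\xi^{\prime})|^{2}\leq\frac{C}{\delta}\int G_{y-y^{\prime}}^{2}
\leq\frac{C}{m}|y-y^{\prime}|^{2}\leq\frac{C}{m}|\xi-\xi^{\prime}|^{2},
\]
which is the Lipschitz bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

By Kirszbraun's theorem, the restriction of $H$ to $\mathcal{G}$ extends to a
map $\widetilde{H}$ on $\R^{n}$ with the same Lipschitz constant. One has
$\E|\widetilde{H}_{i}|^{2}\leq Cn$, and $\PP(\xi\notin\mathcal{G})$ decays
faster than any power of $n$. Hence Lemma \ref{lem:mean}, the Cauchy-Schwarz
inequality and (\ref{conc}) give
\begin{equation}
|\E\widetilde{H}_{i}-h_{i}|\leq Cr_{i},\qquad
\E|\widetilde{H}_{i}-\E\widetilde{H}_{i}|^{2}\leq\frac{C}{m}, \label{H}
\end{equation}
where $h_{i}=\left(1,\ f_{i}(1-\tau f_{i}/S_{i})\right)$.

By (\ref{est}),
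$\log\widehat{f}_{i}=\Psi_{i}(\widehat{S}_{i}/S_{i},\widehat{V}_{i}/S_{i})$, with
\[
\Psi_{i}(u_{1},u_{2})=\log\frac{2u_{2}}{u_{1}
+\sqrt{(u_{1}^{2}-4\tau u_{2}/S_{i})_{+}}}.
\]
At $h_{i}$ the square root equals $1-2\tau f_{i}/S_{i}\geq2\varepsilon$, so
$\Psi_{i}(h_{i})=\log f_{i}$. The second coordinate of $h_{i}$ lies in
$[1/(2M_{1}),M_{1}]$, and $1/S_{i}\leq M_{1}$. Thus $\Psi_{i}$ has uniformly
bounded first and second derivatives on a ball of fixed radius $2c_{1}$ around
$h_{i}$. Multiplying $\Psi_{i}-\log f_{i}$ by a smooth cutoff and adding back
$\log f_{i}$, we obtain a function $\widetilde{\Psi}_{i}$ on $\R^{2}$ with
uniformly bounded first and second derivatives, equal to $\Psi_{i}$ within
distance $c_{1}$ of $h_{i}$. Define
\[
\zeta_{i}=\widetilde{\Psi}_{i}(\widetilde{H}_{i})
-\E\widetilde{\Psi}_{i}(\widetilde{H}_{i}).
\]
The map $\zeta$ is centered and has Lipschitz constant at most $Cm^{-1/2}$. A
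second order expansion at $\E\widetilde{H}_{i}$ and (\ref{H}) give
$\E\widetilde{\Psi}_{i}(\widetilde{H}_{i})=\log f_{i}+O(r_{i})$.

Since $r_{i}\leq2n^{-\varepsilon}$, (\ref{H}) and (\ref{conc}) show that, with
probability at least $1-n^{-3}$, one has $\xi\in\mathcal{G}$ and
$|\widetilde{H}_{i}-h_{i}|\leq c_{1}/2$ for all $i$. On this event
$V_{i}^{0}\leq CS_{i}$, so (\ref{z3}) implies
$|\widehat{V}_{i}-V_{i}^{0}|\leq Cn^{-2}S_{i}$. Therefore
\[
\log\widehat{f}_{i}=\widetilde{\Psi}_{i}(\widetilde{H}_{i})+O(n^{-2})
=\log f_{i}+\zeta_{i}+O(r_{i}),
\]
which proves the theorem.

The statement on $\widehat{S}_{i}$ that follows the theorem comes from three
facts seen above: $\widehat{S}_{i}/S_{i}\rightarrow1$ in probability,
$\ell_{i}\geq c|A_{0}(\omega_{i})|^{2}$, and $A_{0}(\omega_{i})$ is Gaussian
with variance at least $\kappa_{0}/(4n)$.

\subsection{Proof of Theorem \ref{th:holder}}

We begin with a standard lower bound, stated so that it serves for Theorems
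\ref{th:holder}, \ref{th:sharp} and \ref{th:coef}.

\begin{lemma}
\label{lem:fano} Let $0<b<1/2$, $k\geq32$, $0<\rho\leq1$ and
$L\rho^{2}\leq k/50$. There is a finite set of smooth even functions $g$,
supported in $[b,1-b]$, with $0\leq g\leq\rho$ and with H\"{o}lder and Besov
norms of order $s$ at most $C\rho k^{s}$, that has the following property. Draw
$g$ uniformly from this set, and observe $L$ fixed real linear functionals of a
sample from the centered Gaussian process with spectral density $f=e^{g}$. Then,
for any estimator, both $D(f;\widehat{f})$ and $\Delta(f;\widehat{f})$ are at
least $c\rho^{2}$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Split $[b,1/2]$ into $k$ equal intervals. On the $j$-th one place a rescaled
copy $u_{j}$ of a fixed smooth bump with values in $[0,1]$, extended to an even
function. Take $g=\rho\sum_{j}\theta_{j}u_{j}$, where $\theta$ runs over at
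least $2^{k/8}$ binary words at mutual Hamming distance at least $k/8$ (the
Varshamov-Gilbert bound \cite{Ts}). The norm bounds follow from
$\Vert g^{(r)}\Vert_{\infty}\leq C(r)\rho k^{r}$, and two distinct functions are
at distance at least $c\rho$ in $L_{2}$.

The covariance matrix of the observation lies between $\Sigma_{0}$ and
$e^{\rho}\Sigma_{0}$, where $\Sigma_{0}$ corresponds to $g=0$ and has rank at
most $L$. So the Kullback-Leibler divergence from the law under $g=0$ is at most
$L\rho^{2}$. By Fano's inequality \cite{Ts}, any guess of $g$ is wrong with
probability at least $1-8(L\rho^{2}+\log2)/(k\log2)\geq1/2$. Finally, truncating
$\widehat{f}$ to $[1,e]$ decreases both losses, and each is then at least
$c\int_{b}^{1-b}(\log\widehat{f}-g)^{2}$.
\end{proof}

\medskip
\noindent\textbf{Upper bound.} Put $B=M^{1/s}$, so that
$1\leq B\leq n^{1-\eta}$. Then
\[
m\asymp(n/B)^{\frac{2s}{2s+1}},\qquad B\delta\asymp(n/B)^{-\frac{1}{2s+1}},
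\qquad\beta_{i}\leq C(B\delta)^{s}\leq Cm^{-1/2}.
\]
We apply Theorem \ref{th:main} to each cell separately, with
$\sigma^{2}=f(\omega_{i})$, $M_{1}=e$, and $J$ the set of frequencies within
$1/B$ of $\pm\omega_{i}$. The bounds on $m$ and parts (i) and (ii) of Assumption
\ref{a3} hold for a small $\varepsilon=\varepsilon(s,\eta)$.

To check (iii), let $x\in J^{c}$, $\omega\in Q_{i}^{\prime}$,
$t=|x-\omega_{i}|$ and $\alpha=1-\eta/2$. Then $Bt\geq1$, $nt\geq n^{\eta}$,
$|x-\omega|\geq t/2$, and
\[
\log\frac{f(x)}{\sigma^{2}}\leq(Bt)^{s}\leq Bt\leq n^{-\eta/2}(nt)^{\alpha}.
\]
By (\ref{ingham}),
$|W(x-\omega)|^{2}f(x)\leq C\sigma^{2}n\exp(-cn^{\eta\alpha})$, which gives (iii).

Let $E_{i}=\sup_{Q_{i}}|\log\widehat{f}-\log f|$. Theorem \ref{th:main} and
(\ref{conc}) yield $\PP(E_{i}>1)\leq Cn^{-3}$ and
$\E\min(1,E_{i}^{2})\leq C/m$. When all the $E_{i}$ are at most one,
$D(f;\widehat{f})\leq CN^{-1}\sum_{i}E_{i}^{2}$. Hence
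$D(f;\widehat{f})=\mathcal{O}_{p}(1/m)$ uniformly, which is the stated rate.

\medskip
\noindent\textbf{Lower bound.} Apply Lemma \ref{lem:fano} with $b=1/4$, $L=n$,
$k=32N$ and $\rho=c_{0}MN^{-s}$, where $c_{0}$ is a small constant.

\subsection{Proof of Theorem \ref{th:sharp}}

Put $x_{a}=\cos2\pi a$, $x_{b}=\cos2\pi b$ and
$\mathcal{E}=[-1,x_{b}]\cup[x_{a},1]$.

\begin{lemma}
\label{lem:pot} There are a probability measure $\nu$ on $\mathcal{E}$ and a
real number $c_{\nu}$ such that $\Phi(z)=\int\log|z-t|\,d\nu(t)-c_{\nu}$ is
continuous on $\mathbb{C}$, vanishes on $[-1,x_{b}]$, is strictly decreasing on
$[x_{b},x_{a}]$, and equals $-\Gamma(a,b)$ on $[x_{a},1]$.
\end{lemma}

\begin{proof}
On $\mathbb{C}\setminus\mathcal{E}$ consider the branch of
\[
\Xi(z)=\sqrt{\frac{z-x_{b}}{(z-x_{a})(z^{2}-1)}}
\]
such that $z\,\Xi(z)\rightarrow1$ at infinity. Its boundary values from the
upper half-plane are $-i|\Xi|$ on $\mathcal{E}$ and $-|\Xi|$ on
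$(x_{b},x_{a})$. By Cauchy's formula, $\Xi(z)=\int(z-t)^{-1}d\nu(t)$, where
$d\nu=\pi^{-1}|\Xi(t)|\,dt$ on $\mathcal{E}$ is a probability measure. Its
density is in $L_{3/2}$, so its logarithmic potential is continuous. The
derivative of the potential along the real axis is $\re\Xi$. The substitution
$t=\cos2\pi\omega$ shows that $\int_{x_{b}}^{x_{a}}|\Xi|=\Gamma(a,b)$.
\end{proof}

\medskip
\begin{proof}[Proof of Proposition \ref{prop:taper}]
Choose $a<a^{\prime}<b^{\prime}<b$, $\gamma^{\prime}$ and $0<\eta<1$ such that,
with $\Gamma^{\prime}=\Gamma(a^{\prime},b^{\prime})$,
\[
\gamma<(1-\eta)\gamma^{\prime},\qquad(1+2\eta)\gamma^{\prime}<\Gamma^{\prime}.
\]
Let $\nu$ and $\Phi$ be given by Lemma \ref{lem:pot} for
$(a^{\prime},b^{\prime})$, and put $c_{2}=(a^{\prime}-a)/3$.

Fix $\omega_{\ast}\in[b^{\prime},1-b^{\prime}]$ and let
$x_{\ast}=\cos2\pi\omega_{\ast}$. Draw $t_{1},t_{2},\ldots$ independently from
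$\nu$ and set $R_{l}(x)=e^{-lc_{\nu}}\prod_{j\leq l}(x-t_{j})$. Almost surely,
as $l\rightarrow\infty$,
\[
\frac{1}{l}\log|R_{l}(x_{\ast})|\rightarrow\Phi(x_{\ast})=0,\qquad
\frac{1}{l}\log|R_{l}|\leq\Phi+o(1)\ \text{ uniformly on }[-1,1].
\]
The first assertion is the law of large numbers. For the second, use
$|x-t|\leq|x+iy-t|$, the uniform law of large numbers for each rational $y>0$,
and the continuity of $\Phi$. Fix such a sequence and let
\[
\widetilde{R}_{l}(x)=R_{l}(x)\left(1-(x-x_{\ast})^{2}/5\right)^{\lfloor\eta l\rfloor},
\]
a polynomial of degree $d\leq(1+2\eta)l$. The maximum of $|\widetilde{R}_{l}|$
on $[-1,1]$ is at least $e^{-o(l)}$. Since $\Phi\leq0$ on this interval, any
point $x_{l}$ where the maximum is attained tends to $x_{\ast}$. Fix $l$ large
and put $P(\omega)=\widetilde{R}_{l}(\cos2\pi\omega)/\widetilde{R}_{l}(x_{l})$.
This real trigonometric polynomial of degree $d$ satisfies, for some
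$\bar{\omega}$ with $|\bar{\omega}-\omega_{\ast}|\leq c_{2}$,
\[
P(\bar{\omega})=\Vert P\Vert_{\infty}=1,\qquad|P|\leq e^{-\gamma^{\prime}d}
\ \text{ on }[-a^{\prime},a^{\prime}].
\]

Let $W_{0}$ be the transfer function of the basic taper of length
$h_{0}=\lfloor\eta n/2\rfloor$, let $k=\lfloor(1-\eta)n/(2d)\rfloor$, and define
\[
W(u)=z_{n}\,P(\bar{\omega}+u)^{k}\,e(kdu)\,W_{0}(u),
\]
where $z_{n}>0$ is such that $\Vert W\Vert_{2}=1$. The frequencies of $W$ lie in
$\{1,\ldots,n-1\}$. Since $1-Cnu^{2}\leq P(\bar{\omega}+u)^{2k}\leq1$ and
$\int|u|^{2}|W_{0}|^{2}\leq Cn^{-2}$, one has $z_{n}\rightarrow1$. Thus
$|W|\leq C|W_{0}|$ and $|W^{\prime}|\leq C(n|W_{0}|+|W_{0}^{\prime}|)$. The
moduli of the coefficients of $W$ are symmetric about $kd+h_{0}/2$, so
$\tau\leq1/2-\eta/4$. This verifies Assumption \ref{a2}.

If $|x|\leq a$ and $|\omega-\omega_{\ast}|\leq2c_{2}$, then
$\bar{\omega}+x-\omega\in[-a^{\prime},a^{\prime}]$, and
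\[
|W(x-\omega)|^{2}\leq Cne^{-2kd\gamma^{\prime}}\leq Cne^{-(1-\eta)\gamma^{\prime}n}.
\]
Finitely many points $\omega_{\ast}$ suffice to have every
$\omega_{0}\in[b^{\prime},1-b^{\prime}]$ within $c_{2}$ of one of them. The
constants are therefore uniform.
\end{proof}

\medskip
\noindent\textbf{Proof of (i).} Let $g=\log f$. Since
$s^{\ast}=s+1/2-1/p>1$, the Besov embedding theorem gives
$\Vert g^{\prime}\Vert_{2}\leq C$. Here $\delta\asymp n^{-1/2}$,
$m\asymp n^{1/2}$ and
$\beta_{i}^{2}\leq3\delta\int_{Q_{i}^{\prime}}(g^{\prime})^{2}$. Hence
$\beta_{i}\leq Cn^{-1/4}$ and
$\delta\sum_{i}(\beta_{i}+1/m)^{2}\leq C/n$. By Proposition \ref{prop:taper},
Assumption \ref{a3} holds with $J=(a,1-a)$, $\sigma=1$ and an $\varepsilon$ that
depends only on $a,b,\gamma$.

Condition on $Z$. By Theorem \ref{th:main}, outside an event of total
probability $Cn^{-3}$,
\[
\widetilde{g}=\chi g+\widetilde{\zeta}+\widetilde{r},\qquad
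\widetilde{\zeta}=\chi\sum_{i}\zeta_{i}\mathbf{1}_{Q_{i}},\qquad
\Vert\widetilde{r}\Vert_{2}^{2}\leq C/n.
\]
The map $\xi\mapsto\widetilde{\zeta}\in L_{2}$ is centered and has Lipschitz
constant at most $C\sqrt{\delta/m}=Cn^{-1/2}$.

Fix a level $j$. Let $y$ and $\theta$ be the vectors of coefficients of
$\widetilde{g}$ and $\chi g$ at this level, and let $z=y-\theta$. For a set $A$
of indices, $z_{A}$ is the vector $z$ with the coordinates outside $A$ set to
zero. By (\ref{conc}), the projection of $\widetilde{\zeta}$ on $l$ given
wavelets has expected norm at most $C\sqrt{l/n}$. Apply the deviation bound in
(\ref{conc}) to this norm with $t=\pen_{j}(l)+2\log n$. There are at most
$\exp(\pen_{j}(l))$ sets of size $l$, and at most $2\sqrt{n}$ pairs $(j,l)$. So,
with probability tending to one, for all $j$ and $A$,
\begin{equation}
|z_{A}|^{2}\leq\frac{C_{\ast}\pen_{j}(\#A)+C\log n}{n}, \label{noise}
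\end{equation}
where $C_{\ast}$ depends only on $a,b,\gamma,M_{1},K$. Likewise the squared
error on the constant term is at most $C\log n/n$.

Let $\widehat{A}=\widehat{A}_{j}$ and $\widehat{\theta}=y_{\widehat{A}}$. For
any $A$, the definition of $\widehat{A}$ implies
\[
|\widehat{\theta}-\theta|^{2}\leq|\theta_{A^{c}}|^{2}
+2\langle z,\widehat{\theta}-\theta_{A}\rangle
+\frac{\lambda}{n}\left(\pen_{j}(\#A)-\pen_{j}(\#\widehat{A})\right).
\]
The middle term is at most
$4|z_{A}|^{2}+4|z_{\widehat{A}}|^{2}+\frac{1}{2}|\widehat{\theta}-\theta|^{2}
+\frac{1}{2}|\theta_{A^{c}}|^{2}$. If $\lambda\geq\lambda_{0}:=4C_{\ast}$,
(\ref{noise}) gives
\begin{equation}
|\widehat{\theta}-\theta|^{2}\leq3|\theta_{A^{c}}|^{2}
+\frac{4\lambda\pen_{j}(\#A)+C\log n}{n}. \label{oracle}
\end{equation}

The function $\chi g$ lies in a fixed Besov ball, so
$\Vert\theta\Vert_{\ell_{p}}\leq C2^{-js^{\ast}}$. If $A$ indexes the $l_{j}$
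coordinates of $\theta$ that are largest in absolute value, then
$|\theta_{A^{c}}|^{2}\leq C2^{-2js^{\ast}}(l_{j}+1)^{1-2/p}$. Let
$2^{j_{\ast}}\asymp n^{1/(2s+1)}$. Take $l_{j}=2^{j}$ for $j\leq j_{\ast}$, so
that $\theta_{A^{c}}=0$, and
$l_{j}=\lfloor2^{j_{\ast}}(j-j_{\ast})^{-3}\rfloor$ for $j>j_{\ast}$. The sum of
the penalties $\pen_{j}(l_{j})$ is at most $C2^{j_{\ast}}$, and the sum of the
terms $|\theta_{A^{c}}|^{2}$ is at most $C2^{-2j_{\ast}s}$. The levels with
$2^{j}>\sqrt{n}$ contribute at most $C/n$.

Summing (\ref{oracle}), the thresholded expansion is within
$Cn^{-s/(2s+1)}$ of $\chi g$ in $L_{2}$. On $[b,1-b]$, truncation and
symmetrization do not increase the error. Since $g$ and $\widehat{g}$ are
bounded,
\[
\Delta(f;\widehat{f}^{HT})\leq C\int_{b}^{1-b}(\widehat{g}-g)^{2}
\leq Cn^{-\frac{2s}{2s+1}}.
\]
The optimality of the rate follows from Lemma \ref{lem:fano} with $L=n$,
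$k=32\lceil n^{1/(2s+1)}\rceil$ and $\rho=c_{0}k^{-s}$.

\medskip
\noindent\textbf{Proof of (ii).} Choose $b^{\prime\prime}\in(b,1/2)$ with
$\Gamma(a,b^{\prime\prime})<\gamma$, and let $\Phi$ and $\mathcal{E}$ correspond
to $(a,b^{\prime\prime})$. Let $P$ be a polynomial of degree at most $n$. The
function $\log|P|-n\Phi$ is subharmonic and bounded above outside
$\mathcal{E}$. The maximum principle gives the Bernstein-Walsh inequality
\begin{equation}
|P(x)|\leq e^{n\Phi(x)}\max\left(\sup_{[-1,x_{b^{\prime\prime}}]}|P|,\
e^{\gamma n}\sup_{[x_{a},1]}|P|\right). \label{bw}
\end{equation}

Let $g\geq0$ be a nonzero smooth even function, compactly supported in
$\{b<|\omega|<b^{\prime\prime}\}$, with $\Vert g\Vert_{s,p,q}\leq M$. On its
support, $\Phi(\cos2\pi\omega)\leq-c$. Let $\mu_{0}$ have density $e^{\gamma n}$
on $[-a,a]$ and $1$ elsewhere, and let $\mu_{1}=\mu_{0}+(e^{g}-1)\,d\omega$.
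Both measures belong to $\mathcal{M}(e^{\gamma n})$. Denote by $\Sigma_{0}$ and
$\Sigma_{1}$ the corresponding covariance matrices of the sample.

For $u\in\R^{n}$, write $|\sum_{t}u_{t}e(t\omega)|^{2}=P(\cos2\pi\omega)$, so
that $u^{T}\Sigma_{l}u=\int P(\cos2\pi\omega)\,d\mu_{l}$. By the Markov
brothers' inequality, the supremum of $P$ on each interval of $\mathcal{E}$ is
at most $Cn^{2}$ times its integral there. The maximum in (\ref{bw}) is
therefore at most $Cn^{2}u^{T}\Sigma_{0}u$, and
\[
\Sigma_{0}\preceq\Sigma_{1}\preceq(1+Cn^{2}e^{-cn})\Sigma_{0}.
\]
It follows that the total variation distance between the two laws of the sample
tends to zero. On the other hand
$\Delta(f;\widehat{f})\geq\int_{b}^{1-b}(f^{1/2}-\widehat{f}^{1/2})^{2}$, so no
function has loss below a small constant for both $f=1$ and $f=e^{g}$. This
proves (ii).

\subsection{Proof of Theorem \ref{th:coef}}

Draw $g$ as in Lemma \ref{lem:fano}, with $k=32\lceil L^{1/(2s+1)}\rceil$ and
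$\rho=c_{0}k^{-s}$. Let $X=Y+Z$, where $Y$ has spectral density $e^{g}$ and $Z$
is an independent stationary Gaussian process with variance $n^{18}$ and
spectrum $\{\pm1/(8n)\}$. The spectral measure of $X$ belongs to
$\mathcal{M}(\kappa)$. We can write $Z_{t}=R\cos(\pi t/(4n)+\vartheta)$, where
$R/n^{9}$ has the Rayleigh law and $\vartheta$ is uniform and independent of
$R$. The event $\{R\geq n^{9},\ \pi/16\leq\vartheta\leq\pi/8\}$ has a fixed
positive probability. Fix $(R,\vartheta)$ in this event. Then $Z_{t}\geq cR$ for
$1\leq t\leq n$, and $Z_{t}-Z_{t+1}\geq cR/n$ for $1\leq t<n$.

For $y\in\R^{n}$ let $P_{y}(z)=\sum_{t=1}^{n}y_{t}z^{t-1}$. The coefficients of
$P_{Z}$ are positive and strictly decreasing. By the Enestr\"{o}m-Kakeya theorem
it has no zero in the closed unit disk. Moreover, for $|z|=1$,
\begin{align*}
\re\left((1-z)P_{Z}(z)\right) & =\sum_{t=1}^{n-1}(Z_{t}-Z_{t+1})(1-\re z^{t})
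+Z_{n}(1-\re z^{n})\\
& \geq\frac{cR}{n}|1-z|^{2},
\end{align*}
and $\re P_{Z}(z)\geq cR$ if $|\arg z|\leq1/n$. Hence
$cRn^{-2}\leq|P_{Z}|\leq nR$ on the unit circle.

Consider the linear map
\[
\mathcal{L}y=2\re(P_{y}\overline{P_{Z}})=2|P_{Z}|^{2}\re(P_{y}/P_{Z})
\]
from $\R^{n}$ to the $n$-dimensional space of cosine polynomials of degree less
than $n$. The function $F=P_{y}/P_{Z}$ is analytic in the closed disk and has
real coefficients, so $\Vert F\Vert_{2}^{2}\leq2\Vert\re F\Vert_{2}^{2}$ on the
circle. Thus $\Vert\mathcal{L}y\Vert_{2}\geq cRn^{-5}|y|\geq cn^{4}|y|$, and
$\mathcal{L}$ is invertible. We obtain
\[
nI_{n}=|P_{Z}|^{2}+\mathcal{L}\,T(Y),\qquad
T(y)=y+\mathcal{L}^{-1}\left(|P_{y}|^{2}\right).
\]

Since $\Vert P_{y}\Vert_{\infty}\leq\sqrt{n}|y|$, on the ball $|y|\leq n$ one has
\[
|T(y)-y|\leq Cn^{-3/2},\qquad\Vert DT(y)-\mathrm{Id}\Vert\leq Cn^{-5/2}.
\]
So $T$ is injective on this ball. The eigenvalues of the covariance matrix of
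$Y$ lie in $[1,e]$. Hence $|Y|\leq n$ with probability tending to one, and the
density $p_{Y}$ of $Y$ satisfies
\[
p_{Y}(T(y))\,|\det DT(y)|=\left(1+O(n^{-1/2})\right)p_{Y}(y)\quad
\text{for }|y|\leq n.
\]
By a change of variables, the total variation distance between the laws of
$T(Y)$ and $Y$ tends to zero, uniformly in $g$, $R$ and $\vartheta$.

Given $Z$, any $L$ linear functionals of $I_{n}$ are known affine functions of
$T(Y)$. Up to $o(1)$ in total variation, they are the same affine functions of
$Y$. By Lemma \ref{lem:fano}, $\Delta(f;\widehat{f})\geq c\rho^{2}$ with
conditional probability at least $1/2-o(1)$. Integrating over $(R,\vartheta)$
and noting that $\rho^{2}\asymp L^{-2s/(2s+1)}$ completes the proof.

\end{document}
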